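# Sharp Thresholds for Identifying Random Causal Graphs with Small Conditioning Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional independence tests with at most $k$ conditioning variables determine a causal graph up to its $k$-Markov equivalence class, which Kocaoglu characterized through the $k$-closure graph. We ask when this class is just the ordinary Markov equivalence class, and whether that requires the $k$-closure to equal the true graph. We answer both questions for the Erdős–Rényi DAG with $n$ nodes and average degree $c\ln n$. For each $k\ge2$, the closure acquires false edges at $c=\frac{k-1}{2k+2}$, but the Markov equivalence class remains identified until $c=\frac{k-1}{2k}$. We find the exact limiting probabilities in both critical windows. Thus tests of order $k$ identify the graph at the same densities at which tests of order $2k-1$ separate its non-adjacent pairs. The $k$-PC algorithm attains the identification threshold. Beyond that threshold, we determine the exponent of the number of undetermined adjacencies. For $c>1/2$, no estimator recovers the skeleton from tests of order $o(\log n)$.

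## 1 Introduction

Conditional independence (CI) tests become unreliable as the conditioning set grows, so causal discovery is often run with a cap $k$ on its size. Kocaoglu [9] described what survives such a cap. The data determine a *$k$-Markov equivalence class*. This class is characterized by the *$k$-closure*, which adds an edge between any two nodes that no set of at most $k$ nodes separates.

This description does not say which $k$ is large enough to lose nothing. A natural guess is that every non-adjacent pair must be separable. Small examples show otherwise. De Campos and Huete [4], Wienöbst and Liśkiewicz [17] and Kocaoglu [9] exhibit inseparable pairs whose non-adjacency can still be deduced. In [17] and [9], the reason is that each direction of the edge would conflict with a collider. These works do not determine whether this effect lowers the order needed for a typical large graph.

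Existing results on the order of the tests leave a wide gap. The PC algorithm reaches conditioning sets of about the maximum degree [7]. Sondhi and Shojaie [13] and Chen, Drton and Shojaie [3] obtain constant order on sparse random graphs. They use approximate independences in linear models, under assumptions that make long paths negligible. For exact d-separation, Feigenbaum et al. [5] count paths of length two and show that dense random DAGs need large separators. Their bound is informative only from average degree about $\sqrt n$ upward. The sizes of ordinary Markov equivalence classes of random DAGs are studied in [8, 12]. Pittel and Tungol [11] locate the phase transition for reachability at average degree $\ln n$.

In this paper, we determine the order needed to identify an Erdős–Rényi DAG, with no assumption on the strength of its edges. We first show that, in a DAG whose ancestral sets contain few cycles, only the *directed* false edges of the $k$-closure obstruct identification. We then find the subgraphs that create the first false edges of each kind, and prove limit laws for their appearance. For average degree $c\ln n$ with $0<c<1/2$ away from the thresholds, separation needs order $\lfloor 2/(1-2c)\rfloor$, while identification needs only $\lfloor 1/(1-2c)\rfloor+1$. For $c>1/2$, both orders are $\Theta(\log n)$.

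## 2 Background

We write $Pa(a)$ for the parents of $a$ and $An(a)$ for its ancestors, including $a$. We set $An(a,b)=An(a)\cup An(b)$. A *source* has no parents and a *sink* has no children.

Cycles and connectivity refer to the skeleton. The *cycle rank* of a graph is its number of edges, minus its number of nodes, plus its number of components. It cannot increase on passing to a subgraph. We write $\mathrm{cyc}(X)$ for the cycle rank of the induced subgraph $D[X]$.

A *fork* between $u$ and $v$ is a path $u\leftarrow\cdots\leftarrow s\to\cdots\to v$ with $s\notin\{u,v\}$. Paths are *disjoint* if no inner node of one lies on another.

The Markov equivalence class $[D]$ consists of the DAGs with the skeleton and unshielded colliders of $D$ [16]. We work throughout with a d-separation oracle.

**Definition 2.1** ([9]). The *degree-$k$ statements* of $D$ are its d-separations $a\perp\!\!\!\perp b\mid Z$ with $|Z|\le k$. The class $[D]_k$ consists of all DAGs with the same degree-$k$ statements as $D$. A pair of nodes is *$k$-covered* if no such statement separates it.

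**Definition 2.2** ([9]). The *$k$-closure* $\mathcal C_k(D)$ joins each $k$-covered pair. The edge is $a\to b$ if $a\in An(b)$, and $a\leftrightarrow b$ if neither node is an ancestor of the other.

We call an edge of $\mathcal C_k(D)$ *spurious* if it is not in $D$.

**Theorem 2.3** ([9]).

1. $\mathcal C_k(D)$ is a maximal ancestral graph with the same degree-$k$ statements as $D$.
2. $D'\in[D]_k$ if and only if $\mathcal C_k(D')$ and $\mathcal C_k(D)$ have the same skeleton and unshielded colliders.

The $k$-PC algorithm of [9] finds the skeleton and unshielded colliders of $\mathcal C_k(D)$. It then applies three orientation rules until none is applicable. We need the first two, in which $\circ$ is an undecided mark and $*$ is any mark.

- $\mathcal R1$: If $u\,{*\!\!\to}\,a\,{\circ\!\!-\!\!*}\,z$ and $u,z$ are non-adjacent, orient $a\to z$.
- $\mathcal R2$ (one case): If $b\,{*\!\!\to}\,a\to z$ and $b\,{*\!\!-\!\!\circ}\,z$, orient $b\,{*\!\!\to}\,z$.

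Every mark placed up to this point appears in $\mathcal C_k(D')$ for all $D'\in[D]_k$ [9]. The remaining steps add no arrowheads.

The *moral graph* of a DAG joins two nodes if both lie in $\{v\}\cup Pa(v)$ for some $v$. Moralization [10], the results on minimum separators in [1, 15] and Menger's theorem give the following criterion.

**Proposition 2.4.** Non-adjacent nodes $a,b$ are $k$-covered if and only if the moral graph of $D[An(a,b)]$ contains $k+1$ disjoint paths between them.

## 3 Identification of Causal Graphs without Separating Sets

**Definition 3.1.** The *separation order* $\mathrm{sep}(D)$ is the least $k$ with $\mathcal C_k(D)=D$. The *identification order* $\mathrm{id}(D)$ is the least $k$ with $[D]_k=[D]$. A pair is *undetermined* if it is adjacent in some but not all members of $[D]_k$. We write $u_k(D)$ for the number of undetermined pairs.

A spurious directed edge always prevents identification.

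**Lemma 3.2.** Adding any set of spurious directed edges to $D$ gives a member of $[D]_k$.

*Proof.* The new edges point from ancestors to descendants, so the result is a DAG. It lies between $D$ and $\mathcal C_k(D)$, and adding edges can only destroy separations. Now apply Theorem 2.3(1). ∎

### 3.1 $k$-covered Pairs and Cycles

A spurious edge needs $k$ independent cycles among the ancestors of its endpoints. When there are exactly $k$, their arrangement is rigid.

**Lemma 3.3.** Let $k\ge1$, and let $a,b$ be non-adjacent and $k$-covered, named so that $b\notin An(a)$. Put $A=An(a,b)$.

1. $D[A]$ is connected and $\mathrm{cyc}(A)\ge k$. Each of $a,b$ lies on a cycle of $D[A]$ or has a child that does.
2. If $\mathrm{cyc}(A)=k$, there are distinct children $z_1,\dots,z_m$ of $a$ and $k+1$ disjoint paths in $D$ as follows. There is a directed path from each $z_i$ to $b$. The other $k+1-m$ paths are forks, each between $b$ and a node of $\{a,z_1,\dots,z_m\}$. No path has $a$ as an inner node. Moreover, $m\ge1$ if and only if $a\in An(b)$.

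*Proof Sketch.* After splitting each node in two, the paths of Proposition 2.4 become edge-disjoint paths in a graph of the same cycle rank. If they account for every cycle, they contain no collider, since a collider's route to $a$ or $b$ would close another cycle. The proof is in Section A.1. ∎

### 3.2 When $k$-Markov Equivalence Is Markov Equivalence

Ancestor sets vary over $[D]_k$. To control them all at once, we use the ordering by source ancestors that underlies the theory for $k=0$ [14].

**Definition 3.4.** Let $U(b)$ be the set of nodes $v$ such that every source of $D$ in $An(v)$ also lies in $An(b)$.

**Lemma 3.5.** Let $k\ge1$ and $D'\in[D]_k$. Then $U(b)$ is closed under taking parents in $D'$. If $\mathrm{cyc}(U(b))<k$, then $D$ and $D'$ have the same skeleton on $U(b)$.

*Proof.* Two nodes are marginally d-connected exactly when they have a common ancestor. So $D$ and $D'$ agree on which pairs have one. Let $w\to v$ be an edge of $D'$ with $v\in U(b)$, and let $r\in An_D(w)$ be a source of $D$. Then $r,w$ have a common ancestor in $D'$, and hence so do $r,v$. Their common ancestor in $D$ must be $r$. Thus $r\in An_D(v)$, which gives $r\in An_D(b)$. Therefore $w\in U(b)$.

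Now suppose $\mathrm{cyc}(U(b))<k$. By Lemma 3.3, no non-adjacent pair of $D[U(b)]$ is $k$-covered. So the skeleton of $D'[U(b)]$ is contained in that of $D[U(b)]$. It therefore also has cycle rank below $k$, and the same argument gives the reverse inclusion. ∎

**Theorem 3.6.** Let $k\ge2$, and suppose that $D$ satisfies:

- (S1) $\mathrm{cyc}(U(b))\le k$ for every $b$.
- (S2) No two nodes have three common parents.
- (S3) $\mathrm{cyc}(An(a,b))\le 2k-1$ whenever $D[An(a,b)]$ is connected.

Then $[D]_k=[D]$ if and only if $\mathcal C_k(D)$ has no spurious directed edge. In that case, deleting the bidirected edges from the output of $k$-PC leaves a graph with the skeleton and unshielded colliders of $D$.

*Proof Sketch.* An endpoint $a$ of a spurious edge $a\leftrightarrow b$ has at least $k+1$ parents. If all were adjacent to $b$ in the closure, there would be three common parents or $2k$ independent cycles. So both arrowheads belong to unshielded colliders, and no equivalent DAG contains the edge. Condition (S1) ensures that no true edge can be dropped. The proof is in Section A.2. ∎

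## 4 Learning Random Causal Graphs

From now on, $D$ is the random DAG on $\{1,\dots,n\}$ that contains each edge $u\to v$ with $u<v$ independently with probability $p$ [2]. Members of $[D]_k$ need not respect this order. We take limits as $p\to0$ with $n=n(p)$, and write

$$d=np,\qquad L=\ln(1/p),\qquad \mu=pe^{2d}.$$

For large $n$, the average degree is about $d$. If $d=\Theta(\ln n)$, then $L=\ln n-\ln\ln n+O(1)$. "With high probability" (whp) means with probability tending to one.

For $k\ge2$, define

$$\alpha_k=\frac{1+\sum_{i=2}^{k-1}\frac1i\binom ki}{2^{k+1}\,k(k-1)\,k!},\qquad \beta_k=\frac1{2^{k+2}(k+1)^2(k+1)!}.$$

Our main result locates both thresholds.

**Theorem 4.1.** Fix $k\ge2$ and $x\in[-\infty,\infty]$.

1. If $d-\frac{k-1}{2k}L\to x$, then
$$\Pr\big([D]_k=[D]\big)\to\exp\big(-\alpha_ke^{2kx}\big).$$
Moreover, whp, if $[D]_k=[D]$ then $k$-PC recovers $[D]$ as in Theorem 3.6.
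2. If $d-\frac{k-1}{2k+2}L\to x$, then
$$\Pr\big(\mathcal C_k(D)=D\big)\to\exp\big(-\beta_ke^{2(k+1)x}\big).$$

*Proof Sketch.* Two late nodes are joined by about $\mu/2$ forks in expectation. A spurious bidirected edge needs $k+1$ forks and has two freely chosen endpoints, giving about $\mu^{k+1}/p^2$ configurations. A spurious directed edge needs only $k$ forks, but they must lie among the ancestors of a single node, giving about $\mu^k/p$. Lemma 3.3 lists the configurations, and Janson's inequality gives the limits. The proof is in Section A.3. ∎

For example, at $d=\frac14L+x$, tests of order two identify $[D]$ with limiting probability $\exp(-e^{4x}/32)$. The first few thresholds for $d/L$ are:

| $k$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\mathcal C_k(D)=D$ | 1/6 | 1/4 | 3/10 | 1/3 |
| $[D]_k=[D]$ | 1/4 | 1/3 | 3/8 | 2/5 |

Between the two thresholds, the closure has spurious edges, but $k$-PC marks every one of them as bidirected. The next theorem measures what is lost beyond the second threshold.

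**Theorem 4.2.** Let $d=(c+o(1))L$ for a constant $c>0$.

1. If $k\ge1$ is fixed and $\frac{k-1}{2k}<c\le\frac12$, then whp $u_k(D)=n^{1-k(1-2c)+o(1)}$.
2. If $c>\frac12$ and $1\le k=o(L)$, then whp $u_k(D)=n^{\min(2c,2)+o(1)}$.
3. If $c>\frac12$, there is $\delta>0$ with the following property. For $k\le\delta L$, every estimator based on the degree-$k$ statements returns the skeleton of $D$ with probability $o(1)$. This holds even if it knows $p$ and the node order.

The proof is in Section A.4. Below $c=1/2$, each additional conditioning variable divides the number of undetermined pairs by about $n^{1-2c}$, until none remain. Above $1/2$, undetermined pairs outnumber true edges polynomially, and no order $o(\log n)$ improves on the exponent achieved by order one.

**Corollary 4.3.** Let $d=(c+o(1))\ln n$. If $0<c<1/2$ and $2/(1-2c)$ is not an integer, then whp

$$\mathrm{sep}(D)=\Big\lfloor\frac2{1-2c}\Big\rfloor,\qquad \mathrm{id}(D)=\Big\lfloor\frac1{1-2c}\Big\rfloor+1=\Big\lfloor\frac{\mathrm{sep}(D)}2\Big\rfloor+1.$$

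If $c>1/2$, then whp both orders are $\Theta(\log n)$.

The proof is in Section A.5.

## 5 Discussion

The saving in Corollary 4.3 depends on the absence of latent confounders. If they are allowed, $\mathcal C_k(D)$ is itself a candidate model with the same degree-$k$ statements as $D$. Excluding it requires $k\ge\mathrm{sep}(D)$.

Our results are asymptotic and assume exact tests. They do not bound the sample size needed to detect dependence along long forks. The identification order describes what the tests logically imply. For $c<1/2$, an estimator that exploits the distribution of $D$ may guess correctly from a lower order. We also have not determined the constants in the $\Theta(\log n)$ bounds.

## 6 Conclusion

We located the densities at which a random DAG first differs from its $k$-closure, and at which its $k$-Markov equivalence class first exceeds its Markov equivalence class. Below average degree $\frac12\ln n$, bounded order suffices, and identification needs about half the order that separation needs. Above it, exact recovery needs logarithmic order.

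## References

[1] S. Acid and L. M. de Campos. An algorithm for finding minimum d-separating sets in belief networks. *UAI*, 1996.

[2] A. B. Barak and P. Erdős. On the maximal number of strongly independent vertices in a random acyclic directed graph. *SIAM Journal on Algebraic and Discrete Methods*, 1984.

[3] W. Chen, M. Drton and A. Shojaie. Causal structural learning via local graphs. arXiv:2107.03597.

[4] L. M. de Campos and J. F. Huete. A new approach for learning belief networks using independence criteria. *International Journal of Approximate Reasoning*, 2000.

[5] I. Feigenbaum, H. Wang, S. Heinecke, J. C. Niebles, W. Yao, C. Xiong and D. Arpit. On the unlikelihood of d-separation. arXiv:2303.05628.

[6] S. Janson, T. Łuczak and A. Ruciński. *Random Graphs*. Wiley, 2000.

[7] M. Kalisch and P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *JMLR*, 2007.

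[8] D. Katz, K. Shanmugam, C. Squires and C. Uhler. Size of interventional Markov equivalence classes in random DAG models. *AISTATS*, 2019.

[9] M. Kocaoglu. Characterization and learning of causal graphs with small conditioning sets. *NeurIPS*, 2023. arXiv:2301.09028.

[10] S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 1990.

[11] B. Pittel and R. Tungol. A phase transition phenomenon in a random directed acyclic graph. *Random Structures & Algorithms*, 2001.

[12] D. Schmid and A. Sly. On the number and size of Markov equivalence classes of random directed acyclic graphs. arXiv:2209.04395.

[13] A. Sondhi and A. Shojaie. The reduced PC-algorithm: improved causal structure learning in large random networks. *JMLR*, 2019.

[14] J. Textor, A. Idelberger and M. Liśkiewicz. Learning from pairwise marginal independencies. *UAI*, 2015.

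[15] J. Tian, A. Paz and J. Pearl. Finding minimal d-separators. Technical report, UCLA, 1998.

[16] T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

[17] M. Wienöbst and M. Liśkiewicz. Recovering causal structures from low-order conditional independencies. *AAAI*, 2020.

# Appendix

## A Proofs

### A.1 Proof of Lemma 3.3

Let $F$ have two nodes $v^-,v^+$ for each $v\in A$. Its edges are $v^-\to v^+$ for $v\in A$, and $u^+\to v^-$ for each edge $u\to v$ of $D[A]$. Contracting the edges $v^-\to v^+$ gives $D[A]$, so $F$ has cycle rank $\mathrm{cyc}(A)$. Distinct nodes $u,w$ are adjacent in the moral graph exactly when $u^+,w^+$ have a common neighbor in $F$.

Let $N$ be the set of neighbors of $a^+$. The only neighbor of $b^+$ is $b^-$, and $b^-\notin N$. Lift the paths of Proposition 2.4 to walks in $F$ and shorten them. This gives paths $Q_0,\dots,Q_k$ from $N$ to $b^-$ that avoid $a^+,b^+$ and meet $N$ only in their first node. They share no plus-node, so they are edge-disjoint.

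Let $H$ consist of these paths, the edge $b^-\to b^+$, and the star joining $a^+$ to their first nodes. Contracting the star leaves $k+1$ edge-disjoint paths between two nodes, together with a pendant edge. Hence $H$ has cycle rank at least $k$, with equality exactly when the $Q_i$ share no inner node.

Every node of $A$ is connected to $a$ or $b$, and these two are connected, so $D[A]$ is connected. The paths $Q_0,Q_1$, with two star edges if needed, form a closed trail. Its image in $D[A]$ is a closed trail through $b$ and through $a$ or a child of $a$. This proves part 1.

Now suppose $\mathrm{cyc}(A)=k$. Then the $Q_i$ share no inner node. Also, *every path of $F$ with both ends in $H$ lies in $H$*, since adding it to the connected graph $H$ would otherwise raise the cycle rank.

Every node of $F$ has a directed path to $a^+$ or $b^+$. So every node of $H$ other than $a^+,b^+$ has an outgoing edge in $H$. The inner nodes of $Q_i$ have degree two in $H$, so $Q_i$ has no collider. Its last edge points into $b^-$, because the only edge out of $b^-$ goes to $b^+$. Thus $Q_i$ is a directed path to $b^-$ or a fork.

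If $Q_i$ starts at $a^-$, it is a fork, since the only edge out of $a^-$ goes to $a^+$. The other first nodes are $z_1^-,\dots,z_m^-$, where the $z_j$ are children of $a$. Each $z_j^-$ has a single outgoing edge, which lies in $H$. So exactly one of the paths starting at $z_j^-$ is directed.

If $a\in An(b)$, a directed path from $a^+$ to $b^+$ lies in $H$, so $m\ge1$. Otherwise $a$ has no child in $A$, and $m=0$.

Finally, if $v^-$ and $v^+$ both lie in $H$, so does the edge between them. Contraction therefore identifies only consecutive nodes of $H$, and maps the $Q_i$ to the required disjoint paths. ∎

### A.2 Proof of Theorem 3.6

Necessity follows from Lemma 3.2. Suppose that $C=\mathcal C_k(D)$ has no spurious directed edge. We first prove:

> (P) Every spurious edge is bidirected, and each of its endpoints has a parent in the DAG that is not adjacent in the closure to the other endpoint.

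Let $a\leftrightarrow b$ be spurious. The set $Pa(a)$ separates $a$ from $b$, so $|Pa(a)|\ge k+1\ge3$. Suppose all these parents are adjacent to $b$ in $C$. By (S2), some $u\in Pa(a)$ is not a parent of $b$. It is not a child of $b$ either, since $b\notin An(a)$. Lemma 3.3 gives $\mathrm{cyc}(An(u,b))\ge k$.

Each set $An(w,b)$ with $w\in Pa(a)$ induces a connected graph that contains $b$ and not $a$. Their union is $An(a,b)\setminus\{a\}$, which is therefore connected with cycle rank at least $k$. Adding $a$ with its incoming edges raises the cycle rank to at least $2k$. This contradicts (S3) and proves (P).

**Skeleton.** Let $D'\in[D]_k$. By (P), both arrowheads of every spurious edge belong to unshielded colliders. So the edge is also bidirected in $\mathcal C_k(D')$, and its endpoints are not adjacent in $D'$. The skeleton of $D'$ is thus contained in that of $D$.

Suppose $a\to b$ is an edge of $D$ and $a,b$ are non-adjacent in $D'$. They are $k$-covered in $D'$. By Lemmas 3.3 and 3.5, their ancestors in $D'$ induce a connected graph of cycle rank at least $k$ inside $U(b)$. Adding the edge between $a$ and $b$ gives a subgraph of the skeleton of $D[U(b)]$ with cycle rank at least $k+1$. This contradicts (S1), so the skeletons agree.

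It follows that $D'$ has the same spurious edges as $D$. It also satisfies (P) with the same parents, because their arrowheads belong to unshielded colliders of $C$.

**Colliders.** Let $a\to z\leftarrow b$ be an unshielded collider of $D$. Using only (P), we show that $k$-PC places both arrowheads. This is immediate if $a,b$ are non-adjacent in $C$.

Otherwise, (P) gives $u\to a\leftrightarrow b\leftarrow u'$, where the colliders at $a$ and $b$ are unshielded in $C$.

- If $u,z$ are non-adjacent in $C$, then $\mathcal R1$ gives $a\to z$, and $\mathcal R2$ gives $b\,{*\!\!\to}\,z$.
- If $u',z$ are non-adjacent in $C$, the symmetric argument applies.
- Otherwise $C$ contains $u\to z$ and $u'\to z$, since $u,u'\in An(z)$. Then $u\to z\leftarrow b$ and $u'\to z\leftarrow a$ are unshielded colliders of $C$, which supply both arrowheads.

By soundness, $a\to z\leftarrow b$ is a collider of $D'$. Exchanging $D$ and $D'$ gives the converse, so $D'\in[D]$.

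Finally, $k$-PC gives every spurious edge two arrowheads, and by soundness it gives no true edge two arrowheads. On the remaining edges, it places only correct arrowheads and orients every unshielded collider of $D$. ∎

### A.3 Proof of Theorem 4.1

In the three lemmas below, $d\le L$ for small $p$, so $np^2\to0$. For $u<v$, the expected number of directed paths from $u$ to $v$ is

$$w(u,v)=p(1+p)^{v-u-1}\le pe^{p(v-u)}.$$

The two sides are asymptotically equal, uniformly in $u,v$.

For a node set $S$, an *$S$-graph* is a subgraph $H$ of the complete DAG on $1<\dots<n$ that contains $S$, and in which every node outside $S$ has a child and has degree at least two. Put

$$j(H)=|E(H)|-|V(H)\setminus S|=\sum_{v\in S}\mathrm{out}(v)+\sum_{v\in V(H)\setminus S}(\mathrm{out}(v)-1).$$

**Lemma A.1.** Let $d\le L$, $|S|\le4$ and $1\le j\le L^3$. For an absolute constant $C$ and small $p$, the expected number of $S$-graphs $H\subseteq D$ with $j(H)=j$ is at most $(L^C\mu)^j$. The same bound holds for the probability that $D[An(S)]$ has at least $|An(S)\setminus S|+j$ edges.

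*Proof.* For $v\notin S$ we have $\mathrm{out}(v)-\mathrm{in}(v)\le2(\mathrm{out}(v)-1)$. Hence the positive parts of $\mathrm{out}-\mathrm{in}$ sum to at most $2j$ over all nodes. So do the negative parts. In particular, for every $t$, at most $2j$ edges go from $\{1,\dots,t\}$ to its complement.

Suppress the nodes outside $S$ with $\mathrm{in}=\mathrm{out}=1$, and call the resulting multigraph the *kernel*. Outside $S$, it has at most $j$ nodes with $\mathrm{out}\ge2$, and at most $2j$ nodes with $\mathrm{out}=1<\mathrm{in}$. So it has $h\le3j$ nodes outside $S$, and $j+h$ edges. The sum of $v-u$ over its edges $u\to v$ is at most $2jn$.

The expected number of subdivisions of a given kernel is thus at most $\prod w(u,v)\le p^{j+h}e^{2jd}$. Summing over kernels gives

$$\sum_{h\le3j}n^h(4+3j)^{2(j+h)}p^{j+h}e^{2jd}\le(L^C\mu)^j.$$

For the second claim, start with $D[An(S)]$. Delete edges that leave $S$ or leave a node with at least two children, one at a time, until $j(H)=j$. Then repeatedly delete nodes of degree one outside $S$. These are sources, and deleting them preserves $j(H)$. What remains is an $S$-graph. ∎

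The next lemma uses the standard comparison of reachable sets with a pure birth process; compare [11].

**Lemma A.2.** Let $0<c<1$ and $d\le(c+o(1))L$. For fixed $k\ge1$ and $\varepsilon>0$, whp

$$\sum_b\binom{\mathrm{cyc}(U(b))}{k}\le p^{-1+k(1-2c)-\varepsilon}.$$

*Proof.* Grow a set $Z$ from $\{b\}$ in two stages.

1. For $v=b-1,\dots,1$, reveal the edges from $v$ to $Z$, and add $v$ if there is one. This yields $An(b)$.
2. For each $v\notin An(b)$ in increasing order, reveal its parents. Add $v$ if it has a parent and all its parents lie in $Z$. This yields $U(b)$.

The first stage reveals only edges into $An(b)$, so no potential edge is examined twice. A node added with $l$ edges to $Z$ raises the cycle rank by $l-1$. Fix a small $\eta>0$ with $c+\eta<1$, and stop early if $|Z|$ reaches $N=\lceil p^{-c-\eta}\rceil$.

The conditional probability of adding $v$ is at most $\theta_v|Z|$. In the first stage we may take $\theta_v=p$. In the second we may take $\theta_v=p(1-p)^{v-1-N}\le2p(1-p)^{v-1}$. These rates sum to at most $d+2$.

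Each step multiplies the expectation of $|Z|(|Z|+1)\cdots(|Z|+r-1)$ by at most $1+r\theta_v$. So the probability of stopping early is at most $r!\,e^{r(d+2)}N^{-r}$. For a large fixed $r$, this is $o(1/n)$. Thus whp no exploration stops early.

The cycle rank $Y$ of a stopped exploration is stochastically dominated by a sum of $2n$ independent copies of $\xi=(\mathrm{Bin}(N,p)-1)_+$. For $j\ge1$,

$$2n\,\mathbb E\binom\xi j\le2n(Np)^{j+1}\le(2LN^2p)^j.$$

Expand $\binom Yk$ by Vandermonde's identity and sum over the compositions of $k$. This gives $\mathbb E\binom Yk\le2^k(2LN^2p)^k$. Sum over $b$, take $\eta<\varepsilon/(2k)$, and apply Markov's inequality. ∎

We now define the configurations that decide the thresholds. For $k\ge2$, a *bundle* is a union of $k+1$ disjoint forks between two nodes. A *witness with sink $b$* is a union of disjoint paths of one of these types:

- **Type 0:** a directed path from a node $z$ to $b$, and $k$ forks between $z$ and $b$.
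- **Type $i$, for $2\le i\le k-1$:** an edge $a\to z$, a directed path from $z$ to $b$, $i$ forks between $a$ and $b$, and $k-i$ forks between $z$ and $b$.

For $k=1$, a witness consists of two disjoint directed paths from a node $a$ to $b$, each with at least two edges. We set $\alpha_1=1/8$.

A configuration is *short* if it has at most $L^2$ edges. A witness in $D$ is *effective* if $\mathcal C_k(D)$ has a spurious directed edge into its sink.

Let $X$ and $X'$ count the short witnesses and short bundles in $D$. Let $\Delta$ be the expected number of ordered pairs of distinct short witnesses in $D$ that share an edge. Define $\Delta'$ likewise for bundles.

**Lemma A.3.** Fix $k\ge1$, with $k\ge2$ for the claims about bundles. Let $d=(c+o(1))L$ with $0<c<1/2$.

1. $\mathbb EX\sim\alpha_k\mu^k/p$ and $\mathbb EX'\sim\beta_k\mu^{k+1}/p^2$. The expected numbers of witnesses and bundles that are not short are $o(\mathbb EX)$ and $o(\mathbb EX')$.
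2. The expected number of short witnesses that are not effective is $o(\mathbb EX)$.
3. $\Delta\le L^{O(1)}\mu\,\big(\mathbb EX+(\mathbb EX)^2\big)$ and $\Delta'\le L^{O(1)}\mu^{1/2}\sum_{t=1}^4(\mathbb EX')^{t/2}$.

*Proof. Part 1.* Fix distinct positions for the endpoints of the paths and the sources of the forks. A configuration joins these nodes by a bounded number of directed paths. Give each path weight $p^{\text{length}}$. Ignoring disjointness, the total weight is a product of terms $w(u,v)$.

After normalizing, the paths are independent, and each uses every node between its ends independently with probability $p/(1+p)$. They fail to be disjoint with probability $O(np^2+p)$. Their total length exceeds $L^2$ with probability $O(1/L)$. So it suffices to sum the products of the terms $w(u,v)$.

Put $\tau_v=p(n-v)$. Summing over the source of a fork gives

$$T(u,v)=\sum_{s<\min(u,v)}w(s,u)\,w(s,v)\le\frac\mu2e^{-\tau_u-\tau_v}.$$

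For bounded $\tau_u,\tau_v$, this is an asymptotic equality, and any single $s$ contributes a fraction $O(p)$. So requiring distinct sources has no asymptotic effect. The sums over endpoints are Riemann sums of mesh $p$, dominated by the exponentials below.

For bundles,

$$\sum_{a<b}\frac{T(a,b)^{k+1}}{(k+1)!}\sim\frac{(\mu/2)^{k+1}}{2p^2(k+1)!}\Big(\int_0^\infty e^{-(k+1)\tau}\,d\tau\Big)^2=\frac{\beta_k\mu^{k+1}}{p^2}.$$

For type 0,

$$\sum_{z<b}w(z,b)\frac{T(z,b)^k}{k!}\sim\frac{(\mu/2)^k}{p\,k!}\int_0^\infty\!\!\int_{\tau_b}^\infty e^{\tau_z-\tau_b-k(\tau_z+\tau_b)}\,d\tau_z\,d\tau_b=\frac{(\mu/2)^k}{p\,k!\cdot2k(k-1)}.$$

Type $i$ has the additional factors $\binom ki$ and $\sum_{a<z}pe^{-i(\tau_a-\tau_z)}\to1/i$. Each witness is counted once, because its nodes of degree at least three determine its type and its named nodes. Adding the types gives $\alpha_k$.

For $k=1$, the sum is $\frac12\sum_{a<b}(w(a,b)-p)^2\sim e^{2d}/8=\alpha_1\mu/p$.

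*Part 2.* In a witness of type $i$, a fork enters $z$ from a node that is adjacent to $a$ in the moral graph. Rerouting each such fork to $a$ gives $k+1$ disjoint moral paths between $a$ and $b$, one of them through $z$. So the witness is effective unless $a\to b$ is in $D$, which has conditional probability $p$. The same conclusion is immediate for $k=1$.

By the same rerouting, a witness of type 0 is effective if $z$ has a parent $a$ outside the witness that is not adjacent to $b$. If $z\ge n/2$, this fails with conditional probability at most $(1-p(1-p))^{n/2-L^2-1}=o(1)$. Witnesses with $z<n/2$ have $\tau_z>d/2$, so they contribute $o(\mathbb EX)$.

*Part 3.* Let $H=W\cup W'$ for distinct short configurations that share an edge. Let $S$ be its set of sinks, and put $t=|S|$. Then $H$ is a connected $S$-graph. Write

$$\mathrm{ex}(H)=|E(H)|-|V(H)|=\sum_v\big(\tfrac12\deg(v)-1\big),$$

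so that $j(H)=\mathrm{ex}(H)+t$. We may assume $H\ne W$. Then some node of $W$ has larger degree in $H$ than in $W$. All degrees are at least two.

For witnesses, $\mathrm{ex}(W)=k-1$. If $t=1$, the degree formula gives $\mathrm{ex}(H)\ge k$. If $t=2$, the sink $b'$ of $W'$ is not in $W$. The graph $W\cup(W'-b')$ is then connected and contains $W$, so its excess is at least $k-1$. Adding $b'$ and its $k+1$ edges gives $\mathrm{ex}(H)\ge2k-1$. In both cases, $j(H)\ge tk+1$.

For bundles, every sink of $H$ has degree at least $k+1$. The node of increased degree is either a sink of degree above $k+1$ or a non-sink of degree above two. Hence $\mathrm{ex}(H)>t(k-1)/2$, and $j(H)\ge(t(k+1)+1)/2$.

The kernel of $H$ has at most $4j(H)$ edges, and each of $W,W'$ is a union of subdivided kernel edges. So $H$ arises from at most $256^{j(H)}$ pairs. Also $j(H)\le2L^2$. By Lemma A.1, the pairs with given $t$ and $j$ contribute at most $n^t(256L^C\mu)^j$. Since $L^C\mu\to0$, the sum over $j$ is dominated by its first term. Part 1 and $n\le L/p$ give the stated bounds. ∎

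**Proof of Theorem 4.1.** The inequalities of Harris and Janson [6, Section 2.2] give

$$e^{-\mathbb EX/(1-p)}\le\Pr(X=0)\le e^{-\mathbb EX+\Delta},\tag{1}$$

and likewise for $X'$.

*Part 1, finite $x$.* Conditions (S1)–(S3) hold whp whenever $d\le(\frac{k-1}{2k}+o(1))L$, that is, whenever $\mu\le p^{1/k-o(1)}$:

- For (S1), apply Lemma A.2 with $k+1$ in place of $k$. Its bound is $p^{1/k-\varepsilon}<1$.
- Condition (S2) fails with probability at most $n^5p^6=o(1)$.
- By Lemma A.1, (S3) fails with probability at most $n^2(L^C\mu)^{2k+1}=o(1)$.

By Theorem 3.6, it remains to find the probability that there is no spurious directed edge. Here $\mu^k/p\to e^{2kx}$. Lemma A.3 and (1) give $\Pr(X=0)\to\exp(-\alpha_ke^{2kx})$. They also show that whp every witness is short and effective.

Conversely, let $a\to b$ be spurious. By (S1), Lemma 3.3(2) applies, with $m\ge1$. Suppose $m=1$, and let $i$ be the number of forks ending at $a$.

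- If $2\le i\le k-1$, the configuration is a witness of type $i$.
- If $i=0$, removing $a$ leaves a witness of type 0.
- If $i=1$, extending the fork at $a$ by the edge $a\to z_1$ gives a witness of type 0.
- If $i=k$, the configuration is a witness of type 0 with $a$ in the role of $z$.

It remains to exclude $m\ge2$. We have $w(z_i,b)\le pe^{\tau_{z_i}}\le pe^d$ and $T(v,b)\le\mu e^{-\tau_v}$. So the expected number of configurations with a given $m$ is

$$O\big(n^{m+2}p^m(pe^d)^m\mu^{k+1-m}\big)=O\big(d^{m+2}e^{(2-m)d}\mu^k/p\big).$$

This is $o(1)$ for $m\ge3$. For $m=2$, there is at least one fork, and its end $v$ satisfies $v\le z_i$ for some $i$. Then $w(z_i,b)T(v,b)\le p\mu$, which saves a further factor $e^d$. So this case also contributes $o(1)$. Thus whp a spurious directed edge exists exactly when $X>0$.

*Part 2, finite $x$.* Now $\mu^{k+1}/p^2\to e^{2(k+1)x}$. Since $k\ge2$, both $n(L^C\mu)^k$ and $n^2(L^C\mu)^{k+2}$ tend to zero. By Lemma A.1, whp every $An(b)$ has cycle rank below $k$, and every connected $An(a,b)$ has cycle rank at most $k$.

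On this event, Lemma 3.3 shows that a spurious edge must be bidirected and must come from a bundle. Conversely, the two ends of a bundle are $k$-covered. They are non-adjacent, since otherwise the bundle would lie among the ancestors of one node. So whp $\mathcal C_k(D)=D$ exactly when $X'=0$. Lemma A.3 and (1) give the limit.

*Infinite $x$.* For fixed $p$, the random DAG on fewer nodes is an initial segment of the one on more nodes. By Proposition 2.4, a spurious edge of an initial segment remains spurious, with the same orientation. Compare with a finite value $x'$ and let $x'\to\pm\infty$. For part 1, use Lemma 3.2 when $x=\infty$, and use (S1)–(S3) with Theorem 3.6 when $x=-\infty$. ∎

### A.4 Proof of Theorem 4.2

Here $n=p^{-1-o(1)}$. The expected number of directed paths with $\ell$ edges is at most $nd^\ell/\ell!$. So is the expected number of nodes of degree at least $\ell$. Hence whp all directed paths have length $O(L)$, and all degrees are $O(L)$.

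**Upper bounds.** Charge an undetermined pair to $b$ if it appears as $a\to b$ in some member of $[D]_k$. By Lemma 3.5, $a\in U(b)$ and $\mathrm{cyc}(U(b))\ge k$. The pair is $k$-covered. By Lemma 3.3, $a$ is either a neighbor of $b$ or within distance one of a cycle of $D[U(b)]$.

Every node of $U(b)$ is joined to $b$ through a common source ancestor. So a breadth-first spanning tree of $D[U(b)]$ rooted at $b$ has depth $O(L)$. Every edge on a cycle lies on a fundamental cycle of this tree. Hence only $O(L)\,\mathrm{cyc}(U(b))$ nodes lie on cycles, and

$$u_k(D)\le O(L^2)\sum_{b:\ \mathrm{cyc}(U(b))\ge k}\mathrm{cyc}(U(b))\le O(L^2)\,k\sum_b\binom{\mathrm{cyc}(U(b))}k.$$

Lemma A.2 now gives the upper bound in part 1. Since $u_k\le u_1$, it also gives the upper bound in part 2 for $c<1$. For $c\ge1$, use $u_k\le n^2$.

**Lower bound for $c\le1/2$.** By Lemma 3.2, it suffices to count spurious directed edges. Let $\frac{k-1}{2k}<c<\frac12$. By Lemma A.3,

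$$\mathbb EX=p^{-1+k(1-2c)+o(1)}\to\infty,\qquad \operatorname{Var}X\le\mathbb EX+\Delta=o\big((\mathbb EX)^2\big).$$

So whp there are at least $\mathbb EX/2$ effective witnesses.

By Lemma A.2, there is a constant $J$ such that whp every $An(b)$ has cycle rank at most $J$. It then contains at most $2^J$ cycles. A witness is a union of cycles, so each node is the sink of at most $2^{2^J}$ witnesses. Therefore there are $\Omega(\mathbb EX)$ spurious directed edges. The case $c=1/2$ follows by passing to initial segments.

**Lower bound for $c>1/2$.** We use the following growth estimate. Suppose a set starts with one element, and at size $i<N$ it gains an element in each step with conditional probability at least $qi$. Then

$$\Pr(\text{size}<N\text{ after }N+t\text{ steps})\le Ne^{-qt}.\tag{2}$$

Indeed, the $i$-th waiting time is dominated by one plus an exponential variable of rate $qi$. The sum of these independent exponentials has the law of the maximum of $N-1$ independent exponentials of rate $q$.

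**Lemma A.4.** Let $\sigma_1,\sigma_2\in(0,1)$ with $\sigma_1+\sigma_2>1$. For every sufficiently small $\delta>0$, the following holds for small $p$. Any given distinct nodes $a_1\ge\sigma_1L/p$ and $a_2\ge\sigma_2L/p$ are joined by more than $\delta L$ disjoint forks with probability at least $1-p^\delta$.

*Proof.* Choose $\gamma>0$ with $\sigma_1+\sigma_2-6\gamma>1$, and put $K=\lceil\gamma L/5\rceil$. By Chernoff's bound, with probability $1-p^{\Omega(1)}$, each $a_r$ has at least $2K+1$ parents in $[(\sigma_r-\gamma)L/p,\ \sigma_rL/p)$. Choose $K$ of them for each $r$, all distinct and different from $a_1,a_2$. These are the seeds of sets $Z_{r,1},\dots,Z_{r,K}$, with target size $N_r=\lceil p^{-(\sigma_r-3\gamma)}\rceil$.

Scan the nodes above $1/p$ in decreasing order, skipping $a_1,a_2$ and the seeds. Add a node to an unfinished set if it has a child in that set and no child in any other set. The sets stay disjoint, and each member has a directed path to its seed within its set.

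The total size of the sets is $o(1/p)$. So once the scan is below $(\sigma_r-\gamma)L/p$, an unfinished set $Z_{r,i}$ grows with conditional probability at least $(1-o(1))p|Z_{r,i}|$. There are $(\sigma_r-\gamma-o(1))L/p$ such steps. By (2), all sets reach their targets with probability at least $1-p^{2\gamma-o(1)}$.

Divide the nodes up to $1/p$ into $K$ groups of size at least $1/(2pK)$. Their edges to the sets have not been examined. Each node of group $i$ independently has a child in both $Z_{1,i}$ and $Z_{2,i}$ with probability at least $p^2N_1N_2/4$. Since $pN_1N_2\ge p^{-\Omega(1)}$, every group contains such a node with probability $1-\exp(-p^{-\Omega(1)})$. These nodes are the sources of $K$ disjoint forks. ∎

Let $1/2<c<1$ and $0<\eta<2c-1$. Put $\sigma_1=1-c+\eta$, $\sigma_2=c-\eta/2$ and $g=c-\sigma_1>0$. Take $\delta<g$ as in Lemma A.4. Let $B$ be the last $\lfloor1/p\rfloor$ nodes; these all exceed $\sigma_2L/p$. Consider the pairs $(a,b)$ with

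$$b\in B,\qquad a\in An(b)\setminus\{b\},\qquad a\ge\sigma_1L/p.$$

Apply (2) to the downward exploration of $An(b)$. Each $b\in B$ has at least $p^{-g+\delta/2}$ such ancestors with probability $1-o(1)$. By Markov's inequality, whp there are at least $M=p^{-1-g+\delta/2}/3$ such pairs.

Being an ancestor and being joined by more than $\delta L$ disjoint forks are both increasing events. By Harris's inequality and Lemma A.4, the expected number of our pairs that lack these forks is at most

$$p^\delta\sum_{b\in B}\ \sum_{\sigma_1L/p\le a<b}w(a,b)\le p^{\delta-1-g-o(1)}=o(M).$$

The number of edges of $D$ is also $o(M)$ whp. Hence whp

$$\mathcal C_k(D)\text{ has at least }\tfrac16\,p^{-2c+\eta+\delta/2}\text{ spurious directed edges for every }k\le\delta L.\tag{3}$$

Since $\eta$ and $\delta$ can be arbitrarily small, part 2 follows for $c<1$. For $c\ge1$, pass to initial segments with parameter $c'<1$ and let $c'\to1$.

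**Part 3.** By (3), applied to an initial segment if necessary, there are $\varepsilon,\delta>0$ such that whp $\mathcal C_k(D)$ has at least $m=p^{-1-\varepsilon}$ spurious directed edges for all $k\le\delta L$.

It suffices to consider deterministic estimators. Such an estimator returns one skeleton per $k$-Markov equivalence class. Within a class, at most one DAG $G$ that respects the node order has this skeleton.

Suppose $G$ has at least $m$ spurious directed edges. By Lemma 3.2, adding any subset of them stays in the class, and it respects the node order. So the class has probability at least $(1-p)^{-m}\Pr(D=G)$. Summing over classes, the estimator is correct with probability at most $(1-p)^m+o(1)=o(1)$. ∎

### A.5 Proof of Corollary 4.3

Here $L\sim\ln n$. Let $0<c<1/2$. Section A.4 shows that whp $\mathcal C_1(D)$ has a spurious directed edge, so both orders are at least two. For $k\ge2$,

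$$c<\frac{k-1}{2k}\iff k>\frac1{1-2c},\qquad c<\frac{k-1}{2k+2}\iff k+1>\frac2{1-2c}.$$

The hypothesis excludes equality in both comparisons, so Theorem 4.1 gives the two formulas.

For $c>1/2$, both orders are $\Omega(L)$ by (3) and Lemma 3.2. For the upper bound, let $k$ be the maximum degree of $D$, which is $O(L)$ whp. Parent sets separate non-adjacent pairs, so $\mathcal C_k(D)=D$. Any $D'\in[D]_k$ has its skeleton inside that of $D$, and hence $\mathcal C_k(D')=D'$ as well. Theorem 2.3(2) now gives $D'\in[D]$. ∎
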